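# THE PATH FOLLOWING ALGORITHM ON THE EASIEST POLYHEDRAL CONES

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a pointed polyhedral cone of $R^n$ with $N$ faces, the algorithm of Dai and Yamamoto for the affine stationary point problem traces a path of at most $2N$ linear pieces. We ask how far the choice of the cone can lower this bound, when $n$ is fixed and the worst case is taken over regular problems with a positive semidefinite matrix. For $r\ge1$ the answer has order $(\log N)^{1/r}$ if $n=3\cdot2^{r-1}+1$, and $(\log N/\log\log N)^{1/r}$ if $n=2^{r+1}+1$. For any other $n>4$ it lies between the orders for the two neighbouring dimensions of this list. The lower bounds hold on every cone and for every starting point, with a symmetric positive definite matrix. For $n\ge4$ we also construct cones on which every regular path has $O(\log N)$ pieces, whatever the matrix.

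## 1. Introduction

The affine stationary point problem on a cone is:

(1.1) given a pointed polyhedral cone $\Omega\subset R^n$ with nonempty interior, an $n\times n$ matrix $Q$ and a vector $c$, find $x\in\Omega$ such that
$$(x'-x)\cdot(Qx+c)\ge0\quad\text{for all }x'\in\Omega .$$

On the nonnegative orthant this is the linear complementarity problem treated by Lemke [11]. Dai and Yamamoto [8] gave a path following algorithm for (1.1) which starts at a chosen point of $\Omega$ and works directly on the faces of $\Omega$. Algorithms for general polyhedra are due to Dai and Talman [7] and Cao and Ferris [5].

One iteration in [8] traces one linear piece of the path, and each face carries at most two pieces. Long paths are known on special constraint sets: see Murty [12] and Fathi [9] for the orthant, and Amenta and Ziegler [1] and Black [3] for parametric linear programming. These examples do not tell how long a path can be forced on an arbitrary cone.

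Let $L(\Omega)$ be the largest number of pieces over all regular data with $Q$ positive semidefinite, not necessarily symmetric. These are exactly the matrices which meet the copositive plus hypothesis of [8] on every cone. Let $L_n(N)$ be the minimum of $L(\Omega)$ over the cones in $R^n$ with at least $N$ faces. We prove that for $r\ge1$

$$(1.2)\qquad L_n(N)=\begin{cases}\Theta\big((\log N)^{1/r}\big)&\text{if } n=3\cdot2^{r-1}+1\quad(n=4,7,13,\dots),\\[2pt] \Theta\big((\log N/\log\log N)^{1/r}\big)&\text{if } n=2^{r+1}+1\quad(n=5,9,17,\dots).\end{cases}$$

Each lower bound also holds in smaller dimensions, and each upper bound in larger ones. Thus the dimension must roughly double for $r$ to increase by one. We do not determine the exact order in the intermediate dimensions.

The closest earlier work concerns Moser's shadow problem. The results of Chazelle, Edelsbrunner and Guibas [6] show that the largest planar shadow or section guaranteed in a 3-polytope with $N$ faces has order $\log N/\log\log N$; see Lagarias, Luo and Padrol [10]. Tóth [13] extended the underlying stabbing bound to convex subdivisions of any dimension. Combined with Lemma 3.1 below, these results give a lower bound of order $(\log N/\log\log N)^{1/(n-3)}$ for $L_n(N)$. Ours is larger for every $n\ge4$, because the path can imitate a shadow of a section.

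For the upper bounds we borrow from [6] and [13] the idea of nesting small, flattened copies of one configuration in generic directions. A different configuration is needed here, since it must defeat sections, shadows and all monotone paths at once.

Section 2 recalls the path, and Section 3 gives the lemmas for the lower bounds. Section 4 constructs the cones for arbitrary matrices. Sections 5 and 6 pass from dimension $m$ to dimension $2m-1$. The main theorems are collected in Section 7.

## 2. The Path and Aligned Families

A *cone* is always pointed, polyhedral and of full dimension. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the dimension. We write $\Omega^+=\{y\mid x\cdot y\ge0\text{ for all }x\in\Omega\}$. For a face $F$, let $F^\Delta$ be the set of $y\in\Omega^+$ which vanish on $F$. A face is *proper* if it is neither $\{0\}$ nor $\Omega$.

Choose a starting point $w\in\Omega$ and a vector $h\in\operatorname{int}\Omega^+$. The cells of [8] are
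$$(w+F)\times(R_+h-F^\Delta)\ \text{ for }F\ne\{0\},\qquad([0,w]+F)\times(-F^\Delta)\ \text{ for }w\notin F .$$
Intersect their union with the graph of $x\mapsto-(Qx+c)$. The *path* is the component containing $(w,-Qw-c)$. In the two kinds of cells its points are given by $z\in F$ and $y\in F^\Delta$ with

$$(2.1)\qquad x=w+z,\quad y=Qz+(Qw+c)+\alpha h,\quad\alpha\ge0,$$
$$(2.2)\qquad x=\lambda w+z,\quad y=Qz+c+\lambda Qw,\quad0\le\lambda\le1 .$$

As in [8], we assume that the data are *regular*: $w$ is not stationary, and the graph is transversal to every face of every cell. Transversality holds for almost all $c$. The *length* of the path is the number of cells it meets. By transversality it meets each of them in a linear piece through the relative interior.

A *contact* of $\Omega$ is a pair of nonzero vectors $x\in\Omega$, $y\in\Omega^+$ with $x\cdot y=0$. It is *interior to* $F$ if $x\in\operatorname{ri}F$ and $y\in\operatorname{ri}F^\Delta$. The *index* of a subspace of $R^n\times R^n$ is the largest dimension of a subspace of it on which $q(x,y)=x\cdot y$ is negative definite.

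**Definition 2.1.** Pairs $(x_i,y_i)$ are *aligned* if, for some $\rho_i>0$, the vectors $(x_i,\rho_iy_i)$ span a subspace of index at most 2. A set of proper faces is aligned if some contacts interior to them, one for each face, are aligned. The largest size of such a set is denoted by $\sigma(\Omega)$.

In terms of the *slack matrix* $S_{ij}=x_i\cdot y_j$, alignment means that $(\rho_jS_{ij}+\rho_iS_{ji})$ has at most two negative eigenvalues for some $\rho_i>0$. We call any square matrix with this property aligned. The property is preserved by taking principal submatrices and by positive scaling of rows and columns.

**Lemma 2.2.**

(a) $L(\Omega)\le2\sigma(\Omega)+4$.

(b) $\sigma(\Omega\times R^j_+)\le2^j(\sigma(\Omega)+2)$.

(c) Let $\Omega_1\subset\Omega_2$ be cones, and let $F\subset\Omega_1$ be a proper face of $\Omega_2$. Then $F$ is a face of $\Omega_1$, and a contact interior to $F$ in $\Omega_2$ is interior to $F$ in $\Omega_1$.

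Proof: (a) The pairs $(z,y)$ in (2.1) lie in a subspace containing the graph of $Q$ with codimension at most 2. Since $q\ge0$ on this graph, the subspace has index at most 2. The same holds for (2.2).

(b) For faces $G\times H$ with $H$ fixed, the second factor contributes nothing to the slack matrix.

(c) A vector $y\in\Omega^+$ lies in $\operatorname{ri}F^\Delta$ exactly when $F=\Omega\cap y^\perp$. □

## 3. Polygons Hidden in a Polytope

A *section* of a polytope $P$ is its intersection with an affine subspace. Let $\pi(P)$ be the largest number of vertices of an affine image in $R^2$ of a section of $P$.

**Lemma 3.1.** Let $n\ge3$, $h\in\operatorname{int}\Omega^+$ and $P=\{x\in\Omega\mid h\cdot x=1\}$. There is a symmetric positive definite $Q$ such that, for every $w\in\Omega$, some $c$ gives regular data and a path of length at least $\pi(P)/2$.

Proof: Let the largest polygon be the image of $P\cap W$ under $x\mapsto(a\cdot x,b\cdot x)$, where $W$ is a linear subspace. Adding a multiple of $h$ to $a$, we may assume $a\in\operatorname{int}\Omega^+$. The image of
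$$P'=\{z\in\Omega\cap W\mid a\cdot z=1\}$$
under $z\mapsto(h\cdot z,b\cdot z)$ is a projectively equivalent polygon. Replace $b$ by $\pm b-\beta h$, with a suitable sign and large $\beta$. Then each of $j\ge\pi(P)/2$ vertices of this polygon uniquely minimizes $(b+\alpha h)\cdot z$ for an open interval of positive $\alpha$. These vertices have distinct values of $h\cdot z$. Choose $\alpha_1<\alpha_1'<\dots<\alpha_j<\alpha_j'$ with $\alpha_i,\alpha_i'$ in the $i$th interval.

For $\|e\|\le1/M$, let $z(\alpha)$ minimize over $\Omega$ the function
$$\frac M2\Big(\operatorname{dist}(z,W)^2+(a\cdot z-1)^2\Big)+\frac{\|z\|^2}{2M}+(b+e+\alpha h)\cdot z .$$
As $M\to\infty$ the minimizers stay bounded, because $a\in\operatorname{int}\Omega^+$. Their accumulation points minimize $(b+\alpha h)\cdot z$ on $P'$. Compare the values of $h\cdot z(\alpha)$ at $\alpha_i,\alpha_i',\alpha_{i+1}$. For large $M$ and all $e$, we find that $z(\alpha)$ is affine on no interval $[\alpha_i,\alpha_{i+1}]$, and that $z(\alpha_j)\neq0$.

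Fix such an $M$, let $Q$ be the Hessian, and put $c=b+e-Ma-Qw$, with $e$ chosen to give transversality. The optimality conditions are (2.1). The continuous function $z(\alpha)$ vanishes exactly when $Qw+c+\alpha h\in\Omega^+$, that is, on a half line $[\alpha_0,\infty)$ with $\alpha_0>\alpha_j$. Hence $w$ is not stationary, and $w+z(\alpha)$ lies on the path for $0\le\alpha\le\alpha_0$.

The values of $\alpha$ belonging to one cell form an interval on which $z(\alpha)$ is affine. So $\alpha_1,\dots,\alpha_j$ belong to different cells. □

For $\ell\ge3$, let $N_d(\ell)$ be the supremum of the number of faces of a polytope $P$ with $\dim P\le d$ and $\pi(P)\le\ell$. Clearly $N_2(\ell)=2\ell+2$. The next proof uses a known bound on rectangular tilings (see de Berg and van Kreveld [2] and Tóth [14]), whose short proof we include.

**Lemma 3.2.** $N_3(\ell)\le2^{O(\ell)}$.

Proof: Let $P$ be a 3-polytope with $\pi(P)\le\ell$. Take coordinates $(s,a,b)$ such that $s$ is constant on no edge. For an edge $E$, let $I_E$ be the range of $s$ on $E$. Let $J_E$ be the interval of those $\tau$ for which, with some $\mu$, all of $E$ minimizes $b+\tau a+\mu s$ on $P$.

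For generic $(s,\tau)$, the minimum of $b+\tau a$ on the section at level $s$ is attained at a single point, interior to an edge. By linear programming duality, the rectangles $I_E\times J_E$ therefore tile a strip. A generic line $s=\text{const}$ meets at most $\ell$ tiles, since they give vertices of a section. A generic line $\tau=\text{const}$ meets at most $\ell$ tiles, since they give edges of the image of $P$ under $(s,b+\tau a)$. Every edge has a tile with nonempty interior, either in this tiling or in the one for $-b$.

Truncate the strip so that all tiles remain. Let $t(i,j)$ be the largest number of tiles in a tiled rectangle whose generic horizontal and vertical lines meet at most $i$ and $j$ tiles, respectively. Put $t=0$ if $ij=0$. Take the widest tile touching the left side, and cut along the vertical line through its right side. On the right, each horizontal line has lost a tile. On the left, above and below the chosen tile, each vertical line has lost a tile. Thus
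$$t(i,j)\le1+t(i-1,j)+2t(i,j-1),$$
so $t(i,j)\le4^{i+j}$. Hence $P$ has at most $2\cdot16^\ell$ edges. □

**Lemma 3.3.** $N_{2e}(\ell)\le N_e(\ell)^{\ell+5}$ for $e\ge2$.

Proof: Let $P\subset R^d$ have dimension $d$, with $e<d\le2e$ and $\pi(P)\le\ell$. Put $A=N_e(\ell)$, and consider the incidence graph of the $(e-1)$-faces and the $e$-faces.

An $e$-face is a section of $P$, so it has at most $A$ faces. The faces containing a given $(e-1)$-face correspond to those of an iterated vertex figure. This is a section of dimension $d-e\le e$, so there are at most $A$ of them. Hence the graph has degree at most $A$, and $P$ has at most $A$ times as many faces as the graph has nodes.

We claim that nonparallel $e$-faces $F,F'$ are at distance at most $\ell$. Write $C(G)$ for the normal cone of a face $G$. Choose
$$y\in\operatorname{ri}C(F)\setminus\operatorname{span}C(F'),\qquad y'\in\operatorname{ri}C(F')\setminus\operatorname{span}C(F).$$
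A general $(e+1)$-dimensional subspace $B$ containing $y,y'$ meets $\operatorname{ri}C(F)$ and $\operatorname{ri}C(F')$ transversally. So does every nearby subspace, and we may therefore take $B$ in general position to the spans of all normal cones.

Let $P'$ be the orthogonal projection of $P$ on $B$. The preimage of a nonempty boundary face of $P'$ is a face $G$ with $B\cap C(G)\ne\{0\}$. By general position, $\dim G\le e$ and $B+\operatorname{span}C(G)=R^d$, so the projection is injective on $G$. In particular $F$ and $F'$ project to facets. A generic plane meeting the relative interiors of these two facets crosses the boundary of $P'$ only in facets and ridges. It cuts out a polygon with at most $\ell$ sides, whose boundary lifts to a cycle of length at most $2\ell$ through $F$ and $F'$. This proves the claim.

Every $e$-face is at distance 2 from one not parallel to it. So all nodes are within distance $\ell+3$ of $F$, and there are at most $A^{\ell+4}$ nodes. □

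## 4. Sites of a Cone

**Lemma 4.1.** Let $n\ge4$. Suppose that vectors $(x_i,\rho_iy_i)$ with $\rho_i>0$ span a subspace of dimension at most $n+2$. Then a bilinear form of rank one or two vanishes at all $(x_i,y_i)$. This applies to every aligned family.

Proof: The vectors satisfy two independent equations $a_j\cdot x+b_j\cdot y=0$, $j=1,2$. If a nontrivial combination of them involves only $x$ or only $y$, it yields a form of rank one. Otherwise take $(a_1\cdot x)(b_2\cdot y)-(a_2\cdot x)(b_1\cdot y)$. Finally, $q$ is negative definite on $\{(x,-x)\}$, so a subspace of index at most 2 has dimension at most $n+2$. □

Pairs with $x_i\cdot y_i=0$ are *in general position* if no bilinear form of rank one or two vanishes at $n^2$ of them. This is an open condition, by compactness of the set of normalized forms.

It can also be achieved by an arbitrarily small perturbation. On any open part of the quadric $x\cdot y=0$, the matrices $xy^t$ span the matrices of trace zero. So we can choose the pairs successively to make any $n^2-1$ of these matrices independent. A form vanishing at that many pairs is a multiple of $x\cdot y$.

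**Lemma 4.2.** For $n\ge4$, the slack matrix of $3n^2$ pairs in general position is not a limit of aligned matrices.

Proof: Suppose it is, and pass to a subsequence on which all ratios $\rho_i/\rho_j$ converge in $[0,\infty]$. Finite positive limits divide the indices into linearly ordered classes. Each class is aligned in the limit, so by Lemma 4.1 it has fewer than $n^2$ members. Hence the indices split into sets $I,J$, each of size at least $n^2$, with $\rho_i/\rho_j\to0$ for $i\in I$, $j\in J$.

Choose $\tau$ with $\rho_i/\tau\to0$ and $\tau/\rho_j\to0$. In the symmetric matrix $(\rho_jS_{ij}+\rho_iS_{ji})$, multiply row and column $i\in I$ by $\tau^{-1/2}$, and row and column $j\in J$ by $\tau^{1/2}/\rho_j$. The limit is
$$\begin{pmatrix}0&S_{IJ}\\S_{IJ}^t&0\end{pmatrix},$$
which has $\operatorname{rank}S_{IJ}$ negative eigenvalues. By general position, both $\{x_i\}_{i\in I}$ and $\{y_j\}_{j\in J}$ span $R^n$. So this rank is $n>2$, a contradiction. □

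We represent each extreme ray by one generator. For such a generator $z$, let $\operatorname{Nb}(z)$ be the set of extreme generators, including $z$, which lie on a proper face with $z$. The *star* of $z$ is the set of contacts $(x,y)$ with $z\cdot y=0$.

**Definition 4.3.** Extreme generators $z_s$ of a cone in $R^n$ form a *$K$-sparse system of sites* if

(4.1) the sets $\operatorname{Nb}(z_s)$ are disjoint and have at most $n$ elements each, and

(4.2) the slack matrix of $K$ contacts from $K$ different stars is never a limit of aligned matrices.

**Lemma 4.4.** Let $n\ge4$, and let $(x_s,y_s)$ be finitely many contacts of $\Omega$ with $x_s\cdot y_{s'}>0$ for $s\ne s'$. For each $s$ one can add to $\Omega$ a cluster of $n$ generators, arbitrarily close to $x_s$, so that in the new cone:

(a) the cluster is $\operatorname{Nb}(z_s)$ for one of its members $z_s$;

(b) up to scaling, the whole star of $z_s$ is arbitrarily close to $(x_s,y_s)$;

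(c) contacts taken from different stars are always in general position.

In particular the $z_s$ form a $3n^2$-sparse system of sites.

Proof: Perturb the pairs, keeping $x_s\cdot y_s=0$, so that $y_s\in\operatorname{int}\Omega^+$ and they are in general position. For each $s$ add $n-1$ independent vectors of $y_s^\perp$, close to $x_s$ and with mean $x_s$. Since $y_s$ is positive on all other generators, these vectors generate a simplicial facet.

Now add successively $z_s=x_s-\delta y_s$ with small $\delta>0$. This point is beyond that facet only. The facets through $z_s$ are generated by cluster points, and their normals tend to $y_s$ as $\delta\to0$. This gives (a) and (b). Openness of general position gives (c), and Lemma 4.2 gives sparsity. □

**Lemma 4.5.** For $n\ge4$ and $\ell\ge1$ there is a cone in $R^n$ with a $3n^2$-sparse system of $2^\ell$ sites, such that $\sigma=O(\ell)$ and every regular path, for any matrix $Q$, has length $O(\ell)$.

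Proof: Apply Lemma 4.4 to the orthant to get a cone $\Omega_0$ with one site. Given $\Omega_r$, choose two facets through each site and a contact interior to each of them. Apply Lemma 4.4 to these contacts to get $\Omega_{r+1}$. Call a proper face of $\Omega_{r+1}$ *new* if it contains a point of a new cluster.

If the clusters are small, a unit vector of $\Omega_{r+1}^+$ vanishing at a cluster point is close to the normal of the corresponding facet. Hence a new face is generated by points of one cluster and of its facet, and its contacts are close to the star of the old site. There are at most $2\cdot4^n$ new faces for each old site. By (c) and compactness, a form of rank one or two vanishes at contacts of new faces for fewer than $n^2$ old sites.

By Lemma 2.2(c), a contact interior to a face of $\Omega_\ell$ is interior to a face of $\Omega_0$ or to a new face of some $\Omega_r$. So a form of rank one or two vanishes at interior contacts of only $O(\ell)$ faces. Lemma 4.1 applies to aligned families. For any $Q$, it also applies to the pairs $(z,y)$ of (2.1), and to those of (2.2). □

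## 5. The Gadget over a Cone

Let $z_0,\dots,z_b$ be sites of a cone, and let $y_s$ be a dual vector vanishing on the cone only along $z_s$. After a linear change of coordinates, acting on dual vectors by the inverse transpose, we write
$$x=(\xi,u,X),\quad y=(Y,p,\eta),\qquad x\cdot y=\xi Y+u\cdot p+X\eta,$$
with $u,p\in R^{n-2}$ and
$$z_0=(0,0,1),\quad y_0=(1,0,0),\qquad z_s=(1,u_s,*),\quad y_s=(*,p_s,1)\quad(s\ge1).$$
The map $T_s(\xi,u,X)=\xi z_s+(0,u,X-p_s\cdot u)$ is lower triangular with unit diagonal, and

$$(5.1)\qquad T_s^{-1}x=(\xi,\ u-\xi u_s,\ x\cdot y_s),\qquad T_s^ty=(z_s\cdot y,\ p-\eta p_s,\ \eta).$$

Let $V_1,V_2$ be subspaces with $z_0\in V_2\subset V_1\subset y_0^\perp$. Then $V_i=\{0\}\times U_i\times R$, and we require $U_2\ne\{0\}$ and $U_1\ne R^{n-2}$. A pair $(x,y)$ is *oblique* to $(z_s,y_s)$ if, for $i=1$ or $i=2$,
$$x\notin V_i+Rz_s\quad\text{and}\quad y\notin V_i^\perp+Ry_s .$$
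Equivalently, $u-\xi u_s\notin U_i$ and $p-\eta p_s\notin U_i^\perp$. This condition is open in all the data.

**Definition 5.1.** A cone $\Gamma\subset R^n$ with such data is a *gadget* if its sites are $3n^2$-sparse and, for each $s\ge1$, there is a set $\mathcal E_s$ of at most $4^{n+1}$ proper faces such that:

(5.2) $\mathcal E_s$ contains every proper face generated by a subset of $\operatorname{Nb}(z_0)$ or of $\operatorname{Nb}(z_s)$, and no face through a site other than $z_0,z_s$;

(5.3) if $F\notin\mathcal E_s$ is a proper face, every contact in $F\times F^\Delta$ is oblique to $(z_s,y_s)$.

Now let $\Omega\subset R^m$, $m\ge3$, have sites $z_0,\dots,z_b$ and coordinates as above. Put $n=2m-1$ and $\Gamma_0=\Omega\times R^{m-1}_+$, with points $(x,a)$ and dual vectors $(y,\beta)$. We regard $(u,a)$ as the middle block of $R^n$. Let $\mathbf 1\in R^{m-1}$ be the vector of ones, and let $E$ be an $(m-2)\times(m-1)$ matrix with kernel $R\mathbf 1$. Define
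$$U_1=\{(Ea,a)\mid a\in R^{m-1}\},\qquad U_2=\{(Ea,a)\mid\mathbf 1\cdot a=0\}.$$
Call a proper face of $\Omega$ *remote from $s$* if it is generated neither by a subset of $\operatorname{Nb}(z_0)$ nor by a subset of $\operatorname{Nb}(z_s)$.

**Lemma 5.2.** Let $G$ be remote from $s\ge1$. Every contact $((x,a),(y,\beta))$ of $\Gamma_0$ with $x\in G$ and $y\in G^\Delta$ is oblique to $((z_s,0),(y_s,0))$.

Proof: Put $u'=u-\xi u_s$ and $p'=p-\eta p_s$. By (5.1) and $x\cdot y=0$,
$$u'\cdot p'=-\xi\,(z_s\cdot y)-(x\cdot y_s)\,\eta\le0 .$$

If $(u',a)=0$, then $x$ is a nonzero nonnegative combination of $z_0$ and $z_s$, so $G$ contains one of them. If $(p',\beta)=0$, then $y$ is a nonzero nonnegative combination of $y_0$ and $y_s$, so $G$ lies in the ray of $z_0$ or of $z_s$. Both contradict remoteness.

Since $a\ge0$, the relation $(u',a)\in U_2$ would force $a=0$ and $u'=0$. Since $\beta\ge0$ and $E\mathbf 1=0$, the relation $(p',\beta)\in U_1^\perp$, that is $E^tp'+\beta=0$, would force $\beta=0$ and $p'=0$. So neither holds.

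If the contact is not oblique, we must therefore have $(u',a)\in U_1$ and $(p',\beta)\in U_2^\perp$. This means
$$u'=Ea,\qquad E^tp'+\beta=\lambda\mathbf 1,$$
with $\mathbf 1\cdot a>0$ and $\lambda\ne0$. From $(m-1)\lambda=\mathbf 1\cdot\beta$ we get $\lambda>0$. Multiplying the second equation by $a$ and using $a\cdot\beta=0$ gives $u'\cdot p'=\lambda\,\mathbf 1\cdot a>0$, a contradiction. □

**Lemma 5.3.** If $\Omega\subset R^m$, $m\ge3$, has a $K$-sparse system of $b+1\ge2$ sites, then there is a gadget $\Gamma\subset R^{2m-1}$ with $b+1$ sites and $\sigma(\Gamma)=O(\sigma(\Omega)+K)$.

Proof: Apply Lemma 4.4 to $\Gamma_0$ and the contacts $((z_s,\delta\mathbf 1),(y_s,0))$, $0\le s\le b$. We first choose $\delta>0$ small and then let the clusters shrink. Move $V_1,V_2$ slightly to fit the new site $0$ and its normal. Call a proper face of the resulting cone $\Gamma$ *new* if it contains a cluster point. The other proper faces are faces $G\times H$ of $\Gamma_0$, and their dual faces can only have become smaller.

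Let a unit vector $(y,\beta)\in\Gamma^+$ vanish at a point of cluster $s$. As the clusters shrink, $z_s\cdot y+\delta\,\mathbf 1\cdot\beta\to0$, and both terms are nonnegative. Hence

(5.4) every accumulation point of such vectors has the form $(y,0)$, with $y\ne0$ and $z_s\cdot y=0$.

So for small clusters, a new face is generated by points of a single cluster $s$, points of $\operatorname{Nb}(z_s)\times\{0\}$, and unit vectors of $R^{m-1}$. Each cluster has at most $4^n$ new faces.

Let $\mathcal E_s$ consist of the new faces of clusters $0$ and $s$, together with the old faces $G\times H$ for which $G$ is not a proper face remote from $s$. This set has at most $4^{n+1}$ members and satisfies (5.2). The contacts of the remaining old faces are covered by Lemma 5.2. By (5.4), so are all limits of contacts of the remaining new faces, with $G=\Omega\cap y^\perp$. The normalized contacts covered by Lemma 5.2 form a compact set independent of $\delta$. Since obliqueness is open, (5.3) follows.

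By Lemma 2.2, an aligned set contains $O(\sigma(\Omega)+1)$ old faces. Group its new faces by the set of unit vectors of $R^{m-1}$ which they contain. We claim that, for small clusters, a group involves fewer than $K$ clusters.

Suppose not, and take aligned interior contacts for $K$ different clusters of one group. From each primal vector delete the part generated by the common unit vectors. This does not change the slack matrix. Normalize, and pass to a limit as the clusters shrink. The primal limits have nonzero components in $R^m$, and the dual limits are as in (5.4). The limit matrix is thus the slack matrix of contacts from $K$ different stars of $\Omega$, contrary to (4.2).

Hence an aligned set contains at most $2^{m-1}4^nK$ new faces. □

## 6. The Tree of Gadgets

We shall place a small copy of a gadget at each of its sites $z_1,\dots,z_b$, and repeat this to depth $\ell$. The copies at level $r$ are distorted by a matrix $\theta_r$, chosen as follows. Put $k=n-2$.

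**Lemma 6.1.** Let $B>0$, and let $Z$ be a compact set of pairs $(u,p)$, each satisfying $u\notin U_i$ and $p\notin U_i^\perp$ for $i=1$ or $i=2$. There are nonsingular $k\times k$ matrices $\theta_0,\dots,\theta_{\ell-1}$ for which the following is impossible:

(6.1) for $2^{k+2}$ levels $r$ there are $\lambda_r>0$ and $(u^r,p^r)$ with $(\theta_r^{-1}u^r,\theta_r^tp^r)\in Z$, and a matrix $M$ of rank at most one, such that $|M_{rr'}-u^r\cdot p^{r'}|\le B$ whenever $\lambda_r\le\lambda_{r'}$.

Proof: Choose generic nonsingular $g_r$. For $i=1,2$ and $j=\dim U_i^\perp$, any $\binom kj$ of the subspaces $g_rU_i^\perp$ then have linearly independent Plücker vectors. Meeting a given $(k-j)$-dimensional subspace nontrivially is a nonzero linear condition on the Plücker vector. So no such subspace meets $2^k$ of the $g_rU_i^\perp$ nontrivially. Taking orthogonal complements, no $j$-dimensional subspace meets $2^k$ of the $(g_rU_i^\perp)^\perp$ nontrivially.

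Let $\Lambda_\mu$ act as $\mu$, $1$, $\mu^{-1}$ on $U_1^\perp$, $U_1\cap U_2^\perp$, $U_2$, respectively. Put $\theta_r=g_r\Lambda_\mu$, and suppose (6.1) holds along a sequence $\mu\to\infty$. On a subsequence the levels and the order of the $\lambda_r$ are fixed, the pairs in $Z$ converge, and the directions of $u^r,p^r$ converge to unit vectors $\hat u^r,\hat p^r$.

Keep $2^{k+1}$ levels whose limit pairs satisfy the hypothesis with the same $i$. If $i=1$, then $\|u^r\|\to\infty$ and $\|p^r\|$ is bounded away from zero. If $i=2$, the roles are reversed. In both cases
$$\|u^r\|\,\|p^{r'}\|\to\infty,\qquad\hat u^r\in g_rU_i^\perp,\qquad\hat p^r\in(g_rU_i^\perp)^\perp .$$

Let $I$ be the half of these levels with the smaller $\lambda_r$, and $J$ the other half. Dividing (6.1) by $\|u^r\|\|p^{r'}\|$ shows that $(\hat u^r\cdot\hat p^{r'})_{r\in I,r'\in J}$ has rank at most one. But these $\hat u^r$ span at least $k-j+1$ dimensions, and these $\hat p^{r'}$ span at least $j+1$. So the rank is at least two. □

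We now work in the real closed field of real Puiseux series in $\varepsilon$. A series is *finite* if it has no negative exponent, and its constant term is then its *limit*. By the Tarski–Seidenberg principle [4], a first order statement about $\varepsilon$ with real parameters holds in this field if and only if it holds for all small real $\varepsilon>0$. Put
$$D(\xi,u,X)=(\xi,\varepsilon u,\varepsilon^3X),\qquad\nu=2^{n+4^n}.$$

**Lemma 6.2.** Let $\theta_r$ be as in Lemma 6.1, and let $(x^r,y^r)$ be an aligned family indexed by some of the levels. Suppose that positive multiples of $D^{-r}x^r$ and $D^ry^r$ have limits $(1,u^r,X_r)$ and $(Y_r,p^r,1)$, where
$$(\theta_r^{-1}u^r,\theta_r^tp^r)\in Z,\qquad0<X_r,Y_r\le B,\qquad u^r\cdot p^r=-X_r-Y_r .$$
Then the family has fewer than $\nu$ members.

Proof: Let the span $\mathcal L$ of the vectors $(x^r,\rho_ry^r)$ have index at most 2. Put $\Delta_r(x,y)=(D^{-r}x,\varepsilon^{\gamma_r}D^ry)$. Choose $\gamma_r$ so that a multiple of $\Delta_r(x^r,\rho_ry^r)$ has limit
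$$\zeta_r=\big((1,u^r,X_r),\ \lambda_r(Y_r,p^r,1)\big),\qquad\lambda_r>0 .$$
The limits of the finite vectors of $\Delta_r\mathcal L$ form a real subspace $\mathcal L_r$ containing $\zeta_r$. Its index is at most 2, because a negative definite subspace lifts and $\Delta_r$ multiplies $q$ by a positive factor.

The map $\Delta_r$ multiplies each Plücker coordinate of $\mathcal L$ by a power of $\varepsilon$. The Plücker vector of $\mathcal L_r$ keeps the leading coefficients of the coordinates of least resulting order, and is zero elsewhere. Hence there are at most $2^{4^n}$ different subspaces $\mathcal L_r$. If the family has $\nu$ members, then $2^n=2^{k+2}$ levels share one subspace $W$. We keep only these levels.

For two of them, $r<r'$, the exponents of the diagonal map $\Delta_r\Delta_{r'}^{-1}$ are $r'-r$ times the following weights, for some $\gamma$:

| $\xi$ | $u$ | $X$ | $Y$ | $p$ | $\eta$ |
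|---|---|---|---|---|---|
| $0$ | $1$ | $3$ | $\gamma$ | $\gamma-1$ | $\gamma-3$ |

The nonzero Plücker coordinates of $W$ have least order for both $r$ and $r'$, so they all have the same total weight. Thus $W$ is invariant under the real diagonal group with these weights. It therefore contains each homogeneous component of each $\zeta_r$. Recall that $q=\xi Y+u\cdot p+X\eta$.

Case 1: $\gamma=2$. Then $W$ contains the $(\xi,Y)$-plane, the $(X,\eta)$-plane, and the vector $(u^r,\lambda_rp^r)$, on which $q<0$. So its index is at least 3, which is impossible.

Case 2: $\gamma=4$. Then $W$ contains the $(\xi,Y)$-plane. The weight 1 component of $\zeta_r$ and the weight 3 component of $\zeta_{r'}$ pair to $\lambda_{r'}u^r\cdot p^{r'}+\lambda_rX_{r'}$.

Case 3: $\gamma=1$. Then $W$ contains the $(X,\eta)$-plane. The weight 1 component of $\zeta_r$ and the weight 0 component of $\zeta_{r'}$ pair to $\lambda_{r'}u^r\cdot p^{r'}+\lambda_rY_r$.

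Case 4: $\gamma\notin\{1,2,4\}$. Then $u^r$ and $\lambda_{r'}p^{r'}$ are themselves homogeneous components, and they pair to $\lambda_{r'}u^r\cdot p^{r'}$. If $\gamma=3$, then $W$ contains the negative vector with $u=p=0$ and $(\xi,X,Y,\eta)=(1,-X_r,-\lambda_rY_r,\lambda_r)$. Otherwise $W$ contains the $(\xi,Y)$-plane or the $(X,\eta)$-plane.

In Cases 2 to 4, the two kinds of components span two subspaces of $W$, on each of which $q$ vanishes. The index of their sum equals the rank of the pairing between them. Since $W$ also contains a negative vector $q$-orthogonal to both, this rank is at most one. Dividing column $r'$ by $\lambda_{r'}$ gives a matrix as in (6.1), a contradiction. □

**Lemma 6.3.** Let $\Gamma\subset R^n$ be a gadget with $b+1$ sites. For every $\ell\ge1$ there is a cone in $R^n$ with a $3n^2$-sparse system of $b^\ell$ sites and $\sigma=O(\sigma(\Gamma)+\ell)$.

Proof: *Step 1: the cone.* Choose the coordinates of Section 5 so that $o=(1,0,0)$ is interior to $\Gamma$. Scale all extreme generators other than $z_0$ to $\xi=1$.

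By (5.2), the numbers $\xi$, $\eta$, $x\cdot y_s$ and $z_s\cdot y$ are positive for every contact in (5.3). Scaled to $\xi=\eta=1$, these contacts form a compact set. Let $Z$ be the set of their pairs $(u-u_s,p-p_s)$, over all $s$, and let $B$ bound $x\cdot y_s$ and $z_s\cdot y$. Take $\theta_r$ from Lemma 6.1. Let $\Gamma^r$ be the image of $\Gamma$ under $(\xi,u,X)\mapsto(\xi,\theta_ru,X)$. We use the symbols $z_s,y_s,\mathcal E_s$ for $\Gamma^r$ as well, and write $T_s^r$ for its maps (5.1).

The *nodes* are the words $v$ over $\{1,\dots,b\}$ of length $|v|\le\ell$. Those of length $\ell$ are *leaves*, and the others are *inner*. Put
$$A_\emptyset=I,\qquad A_{vs}=A_vT_s^{|v|}D .$$
For each leaf $v$, let $C_v$ be any set of at most $n$ points with $\xi=1$ within distance 1 of $o$. Let $\Omega$ be generated by the cones $A_v\Gamma^{|v|}$ for inner $v$ and the sets $A_vC_v$ for leaves $v$. We shall bound $\sigma(\Omega)$.

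An inner node $v$ *owns* the vectors $A_vg$, where $g$ is an extreme generator of $\Gamma^{|v|}$ other than a site. The root also owns $z_0$. A leaf $v$ owns $A_vo$ and $A_vC_v$. The owned vectors generate $\Omega$. Indeed, $A_vz_0$ is a multiple of $z_0$, and $A_vz_s=A_{vs}o$ is an interior point when $vs$ is inner.

The vectors $x,y$ *in frame $v$* are $A_v^{-1}x$ and $A_v^ty$. Two facts will be used.

(6.2) In frame $v$, every generator owned in the subtree of $vs$ has limit $z_s$.

(6.3) If $y$ in frame $v$ is finite with $\eta=1$, then $y$ is positive on every generator owned outside the subtree of $v$.

The first is immediate. For the second, let $v=v's$. In frame $v'$, the vector $\varepsilon^3y$ has $\eta=1$ and limit $y_s$. This limit is positive on every extreme generator of $\Gamma^{|v'|}$ except $z_s$. Apply (6.2), and repeat up to the root.

*Step 2: the faces.* Let $(x,y)$ be a contact interior to a proper face $F$ of $\Omega$. Say that $F$ *touches* $v$ if it contains a generator owned in the subtree of $v$. The *home* of $F$ is the last common ancestor of the owners of its generators. Call $F$ *pure* if its home owns all of them. For inner $v$, let $\bar y_v\in(\Gamma^{|v|})^+$ be the limit of $y$ in frame $v$, scaled to unit length.

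Suppose that $F$ is not pure and has home $v$. Then it touches a child $vs$, and $z_s\cdot\bar y_v=0$ by (6.2). So $F$ touches no other child. It must then contain generators owned by $v$, and these lie in $A_v\operatorname{Nb}(z_s)$. If $vs$ is inner, (6.3) forces $z_0\cdot\bar y_{vs}=0$, so the remaining generators lie in $A_{vs}\operatorname{Nb}(z_0)$. If $vs$ is a leaf, it owns at most $n+1$ generators. Therefore

(6.4) each node $vs$ accounts for at most $2^{2n+1}$ faces which are not pure, and their generators are owned by $v$ and $vs$.

In particular, any face touching $vs$ has its home in the subtree of $v$. So the limit of its normalized contact in frame $v$ is a contact of $\Gamma^{|v|}$, and it lies in the star of $z_s$.

*Step 3: the count.* Fix an aligned set of faces, with aligned interior contacts. The nodes touched by these faces form a tree. By the last observation and (4.2), each node has fewer than $3n^2$ touched children.

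Call the edge from $v$ to $vs$ *costly* if one of the contacts, normalized in frame $v$, has its limit in $F'\times F'^\Delta$ for a proper face $F'\notin\mathcal E_s$ of $\Gamma^{|v|}$. We claim that the branch from the root to any leaf $v^*$ has fewer than $\nu$ costly edges.

Put $A=A_{v^*}D^{-\ell}$. Let the edge from $v$ to $vs$ lie on this branch, with $|v|=r$, and let $s_1,s_2,\dots$ be the subsequent letters. Then
$$A_v^{-1}AD^r=T_s^r\,(DT_{s_1}^{r+1}D^{-1})(D^2T_{s_2}^{r+2}D^{-2})\cdots .$$
This has limit $T_s^r$, because each $T$ is lower triangular with unit diagonal and with the identity as its middle block. For each costly edge of the branch take a contact $(x,y)$ which makes it costly. By (5.1), the pairs $(A^{-1}x,A^ty)$ satisfy the hypotheses of Lemma 6.2. This proves the claim.

If $v$ has two touched children, then by (5.2) every edge from $v$ to a touched child is costly. Hence the touched tree has at most $(3n^2)^\nu$ terminal nodes, and $O(\ell)$ nodes in all. By (6.4), only $O(\ell)$ of our faces are not pure.

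By Lemma 2.2(c), the pure faces with inner home $v$ form an aligned set of faces of $A_v\Gamma^{|v|}$. All but $O(1)$ touched nodes $v$ have an edge to a touched child $vs$ which is not costly. At such a node the pure faces come from $\mathcal E_s$, so there are $O(1)$ of them. Each remaining node is the home of at most $\max(\sigma(\Gamma),2^{n+1})$ pure faces. Thus $\sigma(\Omega)=O(\sigma(\Gamma)+\ell)$.

*Step 4: the new sites.* When all $C_v$ are empty, consider for each leaf $v$ the pair which is $(o,(0,0,1))$ in frame $v$. By (6.3), these pairs are contacts satisfying the hypothesis of Lemma 4.4. This statement is first order in $\varepsilon$, and so is the bound of Step 3 for all choices of the $C_v$. Fix a small real $\varepsilon$ for which both hold, and apply Lemma 4.4. After scaling, sufficiently small clusters have the form $A_vC_v$, so the bound applies to the resulting cone. □

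## 7. The Main Theorems

**Theorem 7.1.** Let $n\ge4$ and $r\ge1$. Let $\Omega\subset R^n$ be any cone, $N$ its number of faces, and $h\in\operatorname{int}\Omega^+$. There is a symmetric positive definite $Q$ such that, for every starting point $w\in\Omega$, some $c$ gives regular data and a path of length at least
$$\kappa_n(\log N)^{1/r}\quad\text{if }n\le3\cdot2^{r-1}+1,\qquad\kappa_n\Big(\frac{\log N}{\log\log N}\Big)^{1/r}\quad\text{if }n\le2^{r+1}+1 .$$
Here $\kappa_n>0$ depends only on $n$.

Proof: In each case it suffices to treat the least admissible $r$. Starting from $N_3$ and $N_2$, Lemmas 3.2 and 3.3 give
$$\log N_{3\cdot2^{r-1}}(\ell)=O(\ell^r),\qquad\log N_{2^{r+1}}(\ell)=O(\ell^r\log\ell).$$
The polytope $P$ of Lemma 3.1 has dimension $n-1$ and $N$ faces, counting the empty one. Put $\ell=\pi(P)$ and apply that lemma. □

Since $Q$ does not depend on $w$, we may take $w$ with $Qw\in\operatorname{int}\Omega^+$, as required in Theorem 7.11 of [8]. Such a $w$ exists, for otherwise separation would give a nonzero $v\in\Omega$ with $v\cdot Qv\le0$.

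**Theorem 7.2.** Let $r\ge1$ and $N\ge16$. There is a cone $\Omega\subset R^n$ with at least $N$ extreme rays and
$$L(\Omega)=O\big((\log N)^{1/r}\big)\quad\text{if }n\ge3\cdot2^{r-1}+1,$$
$$L(\Omega)=O\big((\log N/\log\log N)^{1/r}\big)\quad\text{if }n\ge2^{r+1}+1 .$$
Together with Theorem 7.1 this proves (1.2).

Proof: Let $\ell\ge2$. Call a cone *admissible* if $\sigma=O(\ell)$ and it has an $O(\ell)$-sparse system of sites. By Lemmas 5.3 and 6.3, an admissible cone in $R^m$ with $b+1$ sites yields one in $R^{2m-1}$ with $b^\ell$ sites.

Lemma 4.5 gives an admissible cone in $R^4$ with $2^\ell$ sites. After $r-1$ steps we reach dimension $3\cdot2^{r-1}+1$, and the logarithm of the number of sites is $\Theta(\ell^r)$.

In $R^3$, take the cone over a polygon with $3(\ell+1)$ vertices, and let every third vertex be a site. This cone is admissible, since (4.2) is vacuous for $K=\ell+2$. After $r$ steps we reach dimension $2^{r+1}+1$, and the logarithm of the number of sites is $\Theta(\ell^r\log\ell)$.

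Choose the least $\ell$ giving at least $N$ sites. Raise the dimension to $n$ by Lemma 2.2(b), and apply Lemma 2.2(a). □

**Theorem 7.3.** For $n\ge4$ and $N\ge16$ there is a cone in $R^n$ with at least $N$ extreme rays on which every regular path, for any matrix $Q$, has length $O(\log N)$. For $n=4$ this order is optimal.

Proof: Use Lemma 4.5, and Theorem 7.1 with $r=1$. □

The same arguments answer the analogue of Moser's question for shadows of sections in these dimensions.

**Corollary 7.4.** For $r\ge1$, the least value of $\pi(P)$ over the $d$-polytopes with at least $N$ faces is $\Theta((\log N)^{1/r})$ if $d=3\cdot2^{r-1}$, and $\Theta((\log N/\log\log N)^{1/r})$ if $d=2^{r+1}$.

Proof: The lower bounds are in the proof of Theorem 7.1. The upper bounds follow from Theorem 7.2, since $\pi(P)\le2L(\Omega)$ by Lemma 3.1. □

## 8. Remark

Suppose the cross section $P$ of $\Omega$ is a simple polytope. Its graph has degree $n-1$, and any two vertices lie on a common generic planar shadow. So $P$ has at most $2^{O(\pi(P))}$ faces, and Lemma 3.1 gives a path whose length is at least of order $\log N$. The sublogarithmic orders in (1.2) can therefore occur only on degenerate cones, which the algorithm of [8] treats face by face without perturbing them.

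Two questions are left open. The first is the exact order in the dimensions missing from (1.2). For $n=6$ we know only that it lies between $(\log N)^{1/2}$ and $\log N/\log\log N$. The second concerns all copositive plus matrices when $n\ge5$. For this class the order lies between the bound of Theorem 7.1 and $\log N$. The proof of Theorem 7.2 does not cover it, because Lemma 2.2(a) uses positive semidefiniteness.
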